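\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{note}[theorem]{Note}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\diag}{\mathrm{diag}\,}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fg}{\mathfrak{g}}

\begin{document}
\allowdisplaybreaks

\title{\textbf{Conjugated Tensors and the Eigenvalues of Symmetric Matrices:
Expansions of Every Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}
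\maketitle

\begin{abstract}
Sendov computed the first-order variation of a block-constant tensor conjugated
by the eigenvectors of a perturbed symmetric matrix. We treat arbitrary orders
and arbitrary tensors, which may depend on the eigenvalues. We give a necessary
and sufficient condition for the expansion to exist and express all its terms
through the generalized Hadamard product. Block-constancy is the first in a
sequence of linear conditions, each involving two equal eigenvalues. The same
conditions decide whether an equivariant map, with values in any
finite-dimensional representation, is $r$ times differentiable at a point, or is
of class $C^r$, $C^{r,\alpha}$, $C^\infty$ or analytic. They are automatic for
tensors of order at most four, but not of order six. The scalar case proves
Sendov's conjecture on the derivatives of spectral functions, including its
pointwise part. The smoothness criterion extends to polar representations.
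\end{abstract}

\noindent {\bf Keywords:} spectral functions, isotropic functions, eigenvalues,
Hadamard product, perturbation theory, polar representation.

\noindent {\bf Mathematics Subject Classification (2020):} primary: 15A18; 47A55,
secondary: 15A69; 22E45; 26B05.

\section{Introduction}

Our purpose is to decide when a tensor assembled from the eigenvalues and
eigenvectors of a symmetric matrix can be differentiated a prescribed number of
times, and to compute the derivatives. Let the orthogonal group act on a
finite-dimensional space $V$, for instance a space of tensors. A $V$-valued map
$F$ of a symmetric matrix is {\it equivariant} if
$$
F(UXU^T)=U\cdot F(X)
$$
for all orthogonal $U$. Such a map is determined by its restriction $f$ to the
diagonal matrices. When $V=\R$ with the trivial action, $F=f\circ\lambda$ is a
{\it spectral function}, and its derivatives are tensor-valued equivariant maps.
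The difficulty lies at repeated eigenvalues, where neither the eigenvalues nor
the eigenvectors vary smoothly.

Our starting point is the main result of Sendov
\cite[Theorem~5.1 and Corollary~5.8]{Sb}. If $U$ diagonalizes $\Diag\,\mu+M$ and
$T$ is a fixed $k$-tensor that is constant on the blocks determined by $\mu$,
then, in notation recalled below,
\begin{equation}\label{sendov}
U(\Diag^\sigma T)U^T=\Diag^\sigma T+\sum_{l=1}^k
\big(\Diag^{\sigma_{(l)}}T^{(l)}_{\rm out}\big)[M]+o(\|M\|).
\end{equation}
This was designed as a step towards two conjectures. Lewis and Sendov \cite{LS}
conjectured that $f\circ\lambda$ is $r$ times differentiable at $X$ exactly when
$f$ is at $\lambda(X)$. Sendov \cite[Conjecture~3.1]{Sa} added that the $r$-th
derivative is a sum of generalized Hadamard products. The cases $r=1,2$ are in
\cite{L,LS}, and distinct eigenvalues and separable functions are treated in
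\cite{Sc}.

Smoothness of spectral functions on open sets is well understood. The classes
$C^\infty$, $C^{r,\alpha}$, $C^r$ and analytic pass from $f$ to $f\circ\lambda$
by work of Dadok \cite{D82}, Ball \cite{B}, Sylvester \cite{Sy}, and Tsing, Fan
and Verriest \cite{TFV}. Further proofs, with formulae for the derivatives, are
in \cite{Si,GHR}, and a description by Euler graphs is presented in \cite{Kr}.
Matrix values and certain values in tensor and exterior powers are treated in
\cite{Si,MS,JS}. For a fixed block-constant $T$, the existence of higher terms in
(\ref{sendov}) follows from the analyticity of spectral projections \cite{Ka}.

For general $V$ the closest results are of two kinds. Khoroshkin, Nazarov and
Vinberg \cite[Theorem~2]{KNV} describe the restrictions of equivariant
{\it polynomials} on a complex reductive Lie algebra by divisibility conditions
along the root hyperplanes. Earlier, Broer \cite{Br} and Oda \cite{O} had singled
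out spaces $V$ for which Weyl group symmetry suffices. Eschenburg and Wang
\cite{EW}, and Verdiani and Ziller \cite{VZ}, give smoothness conditions for
invariant tensors when the orbit space has {\it dimension one}. Our conditions
are modelled on these two sources. We also borrow two devices from the scalar
theory \cite{B,Sy,Si,GHR}: subtracting a Taylor polynomial, and writing a divided
difference as an integral.

The main results are Theorem~\ref{criterion} and Theorem~\ref{expansion}. The
first characterizes the smoothness of $F$ in terms of $f$, for every $V$, every
matrix size and every order, with no loss of derivatives and even at a single
point. The second extends (\ref{sendov}) to all orders and to variable tensors
with no block structure, under a condition that is necessary and sufficient. To
our knowledge both are new, as is their pointwise consequence for spectral
functions when $r\ge3$. The naive extension of (\ref{sendov}) is false: a
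polynomial, symmetric, block-constant $3$-tensor valued map can give a
nondifferentiable $F$.

Section~\ref{notation} fixes the notation. Section~\ref{hadamard} recalls the
generalized Hadamard product and studies its behaviour under plane rotations.
Section~\ref{lifting} contains the analytic tools and Section~\ref{main} the main
theorems. Section~\ref{conseq} applies them to block-constant maps and proves the
two conjectures. Section~\ref{polar} extends the criterion to polar
representations, which include Hermitian and rectangular matrices.

\section{Notation and definitions}\label{notation}

We write $S^n$ and $O^n$ for the real symmetric and orthogonal $n\times n$
matrices, and use the inner product $\mathrm{tr}(XY^T)$. The eigenvalues of $X$,
in nonincreasing order, form the vector $\lambda(X)\in\R^n_\downarrow$. The
standard bases of vectors and matrices are $\{e^a\}$ and $\{H_{ab}\}$. We put
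$\N_k=\{1,\dots,k\}$, and $P^k$ is the set of permutations of $\N_k$. The space
of $k$-tensors on $\R^n$ is $T^{k,n}$; thus $T^{0,n}=\R$, and $P^0$ has one
element. The orthogonal group acts by conjugation:
$$
(U\cdot T)^{i_1\dots i_k}=(UTU^T)^{i_1\dots i_k}
=\sum_{p_1,\dots,p_k}T^{p_1\dots p_k}U^{i_1p_1}\cdots U^{i_kp_k}.
$$
Given $\mu\in\R^n$, we write $a\sim b$ if $\mu_a=\mu_b$. A tensor is
{\it $\mu$-block-constant} if its entries do not change when indexes are replaced
by equivalent ones.

A map is {\it $r$ times differentiable at a point} if it is $r-1$ times
differentiable nearby and its $(r-1)$-st derivative is Fr\'echet differentiable
at the point. H\"older conditions are always local.

It will pay to have short names for the objects involved. Put $K=O^n$ and
$E=S^n$, let $\fk$ be the Lie algebra of $K$, and let $D\subset E$ be the
diagonal matrices. We identify $x\in\R^n$ with $\Diag\,x$. For $a<b$ put
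$$
\nu_{ab}=(e^a-e^b)/\sqrt2,\qquad Z_{ab}=H_{ab}+H_{ba},\qquad
A_{ab}=H_{ba}-H_{ab},
$$
and let $\cR$ be the set of all $\nu_{ab}$. For $\nu=\nu_{ab}$, the {\it wall}
$D_\nu$ is the hyperplane of $D$ orthogonal to $\nu$, and
$$
N_\nu=\R Z_{ab},\qquad E_\nu=\R\nu\oplus N_\nu .
$$
Let $G$ and $G_\nu$ be the subgroups fixing every point of $D$ and of $D_\nu$,
respectively, and let $\fg_\nu$ be the Lie algebra of $G_\nu$. Thus $G$ consists
of the diagonal sign matrices, and
$G_\nu=\{e^{\theta A_{ab}}:\theta\in\R\}\,G$. For $\mu\in D$, let $K_\mu$ be its
stabilizer and put
$$
\cR(\mu)=\{\nu\in\cR:\mu\in D_\nu\},\qquad
\Sigma_\mu=D\oplus\bigoplus_{\nu\in\cR(\mu)}N_\nu .
$$
A point of $D$ is {\it regular} if it lies on no wall, and {\it subregular} if it
lies on at most one. Conjugates of regular points are also called regular.

\begin{lemma}\label{facts}
\begin{enumerate}
\item The sum $E=D\oplus\bigoplus_{\nu}N_\nu$ is orthogonal,
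$N_\nu=\fg_\nu\cdot\nu$, and $G_\nu$ preserves $E_\nu$ and is transitive on its
unit sphere.
\item The walls are the mirrors of a finite reflection group $\Gamma$ on $D$, and
each $K$-orbit meets $D$ in exactly one $\Gamma$-orbit.
\item For $\mu\in D$ and $X\in E$ there is $x\in D\cap K\cdot X$ with
$\|x-\mu\|\le\|X-\mu\|$.
\item The groups $G$ and $G_\nu$, $\nu\in\cR(\mu)$, generate a dense subgroup of
$K_\mu$, and $K_\mu\cdot D=\Sigma_\mu$.
\item Some nonzero polynomial on $E$ vanishes at all nonregular points.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from
\begin{equation}\label{rot}
e^{\theta A_{ab}}\cdot\nu=(\cos2\theta)\,\nu+(\sin2\theta)\,\nu',
\qquad \nu=\nu_{ab},\quad \nu'=Z_{ab}/\sqrt2 .
\end{equation}
In (ii), $\Gamma$ permutes the coordinates. Part (iii) is the Hoffman--Wielandt
inequality. In (iv), $K_\mu$ consists of the block-diagonal orthogonal matrices,
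which are products of plane rotations and signs, and the spectral theorem applies
to each block. For (v) take the discriminant.
\end{proof}

We use the standard facts \cite[Chapter~1]{Hu} that the stabilizer of a point in
$\Gamma$ is generated by reflections, and that a closed chamber is the product of
a simplicial cone and a subspace and meets each $\Gamma$-orbit once. A
{\it small ball about $\mu$} is an open ball $B\subset D$ centred at $\mu$ with
$\gamma B\cap B=\emptyset$ whenever $\gamma\in\Gamma$ and $\gamma\mu\ne\mu$. It
meets only the walls through $\mu$.

Throughout, $V$ is a finite-dimensional Euclidean space with a continuous
orthogonal action of $K$, and
$A\cdot v=\frac{d}{dt}\big|_{t=0}e^{tA}\cdot v$ for $A\in\fk$. The space
$\mathrm{Hom}(E,V)$ carries the induced action.

\begin{definition}
A map $f$ from a subset of $E$ into $V$ is {\it equivariant} if
$f(U\cdot X)=U\cdot f(X)$ whenever $X$ and $U\cdot X$ are both in its domain. If
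the domain $\Omega$ is contained in $D$, then $F(U\cdot x):=U\cdot f(x)$ is the
unique equivariant extension of $f$ to $K\cdot\Omega$. We call it the {\it lift}
of $f$.
\end{definition}

By Lemma~\ref{facts}(iii), $K\cdot\Omega$ is open whenever $\Omega$ is open in
$D$.

\begin{definition}
Let $V_{\nu,s}$ be the space of values $Q(\nu)$, where $Q:E_\nu\to V$ ranges over
the homogeneous polynomial maps of degree $s$ that commute with $G_\nu$. A map
$f$ satisfies the {\it wall condition} $(W_s)$ at $x\in D$ if
$$
\partial_\nu^sf(x)\in V_{\nu,s}\quad\mbox{for all }\nu\in\cR(x).
$$
A polynomial $p:D\to V$ is {\it $\mu$-admissible} if its values are fixed by $G$
and $\partial^s_\nu p(z)\in V_{\nu,s}$ for all $s\ge0$, $\nu\in\cR(\mu)$ and
$z\in D_\nu$.
\end{definition}

Every equivariant map satisfies $(W_0)$. The other conditions are necessary for
smoothness.

\begin{lemma}\label{necessary}
If the lift $F$ of $f$ is $s$ times differentiable at $x\in D$, then $f$
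satisfies $(W_s)$ at $x$.
\end{lemma}

\begin{proof}
For $\nu\in\cR(x)$ the group $G_\nu$ fixes $x$. Hence
$Q(Z)=\nabla^sF(x)[Z,\dots,Z]$ commutes with $G_\nu$, and
$Q(\nu)=\partial_\nu^sf(x)$.
\end{proof}

\section{Generalized Hadamard product and plane rotations}\label{hadamard}

The definitions in this paragraph are from \cite{Sa,Sb}. For $\sigma\in P^k$ and
$T\in T^{k,n}$,
\begin{align*}
(H_1\circ_\sigma\cdots\circ_\sigma H_k)^{i_1\dots i_k}
&=H_1^{i_1i_{\sigma^{-1}(1)}}\cdots H_k^{i_ki_{\sigma^{-1}(k)}},\\
(\Diag^\sigma T)^{\substack{i_1\dots i_k\\ j_1\dots j_k}}
&=T^{i_1\dots i_k}\delta_{i_1j_{\sigma(1)}}\cdots\delta_{i_kj_{\sigma(k)}} .
\end{align*}
A $2k$-tensor is viewed as a $k$-linear form on matrices, the $s$-th matrix being
paired with $(i_s,j_s)$. Then
$(\Diag^\sigma T)[H_1,\dots,H_k]
=\langle T,H_1\circ_\sigma\cdots\circ_\sigma H_k\rangle$. A shorter list in
brackets fills the last arguments. For $l\in\N_{k+1}$ let
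$\sigma_{(l)}\in P^{k+1}$ be the product $\sigma\,(l,k+1)$. Each element of
$P^{k+1}$ arises in this way exactly once.

Note that $G$ fixes $\Diag^\sigma T$. For $R\in T^{k+1,n}$ and $l\le k$, writing
$j'_s=j_{\sigma(s)}$, the definitions give
\begin{align}
\big((\Diag^{\sigma_{(l)}}R)[M]\big)^{\substack{i_1\dots i_k\\ j_1\dots j_k}}
&=R^{i_1\dots i_kj'_l}M^{j'_li_l}\prod_{s\ne l}\delta_{i_sj'_s},\label{entry1}\\
(\Diag^{\sigma_{(k+1)}}R)[M]&=\Diag^\sigma(R[\diag M]).\label{entry2}
\end{align}
For $l\le k$ define $d_lT\in T^{k+1,n}$ by
$$
(d_lT)^{i_1\dots i_{k+1}}
=T^{i_1\dots i_k}-T^{i_1\dots i_{l-1}i_{k+1}i_{l+1}\dots i_k}.
$$

\begin{lemma}\label{commutator}
Let $x_a\ne x_b$, and let $R_1,\dots,R_k\in T^{k+1,n}$ satisfy
$$
R_l^{i_1\dots i_{k+1}}=\frac{(d_lT)^{i_1\dots i_{k+1}}}{x_{i_l}-x_{i_{k+1}}}
\quad\mbox{whenever }\{i_l,i_{k+1}\}=\{a,b\}.
$$
Then
$$
\sum_{l=1}^k(\Diag^{\sigma_{(l)}}R_l)[Z_{ab}]
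=\frac{A_{ab}\cdot\Diag^\sigma T}{x_a-x_b}.
$$
\end{lemma}

\begin{proof}
The entries of $\Diag^\sigma T$ are
$\sum_pT^{p_1\dots p_k}\prod_sH_{p_sp_s}^{i_sj'_s}$. For skew $A$ we have
$(A\cdot H_{pp})^{ij}=A^{ji}(\delta_{ip}-\delta_{jp})$. By the product rule, the
entries of $A\cdot\Diag^\sigma T$ are
$$
\sum_{l=1}^k(d_lT)^{i_1\dots i_kj'_l}A^{j'_li_l}\prod_{s\ne l}\delta_{i_sj'_s}.
$$
The entry $A_{ab}^{ji}$ vanishes unless $\{i,j\}=\{a,b\}$, and in that case
$A_{ab}^{ji}/(x_a-x_b)=Z_{ab}^{ji}/(x_i-x_j)$. Now compare with (\ref{entry1}).
\end{proof}

Next we make the wall conditions explicit. Fix $\nu=\nu_{ab}$ and let $L_{ab}$ be
the skew operator $v\mapsto A_{ab}\cdot v$ on $V$. The {\it frequencies} of $v$
are the numbers $q\ge0$ for which $v$ has a nonzero component in
$\ker(L_{ab}^2+q^2)$. They are the frequencies of the function
$\theta\mapsto e^{\theta A_{ab}}\cdot v$. Put
$$
\Pi_s(L)=\prod_{0\le j\le s,\ j\equiv s\ (\mathrm{mod}\ 2)}(L^2+4j^2).
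$$

\begin{lemma}\label{explicit}
\begin{enumerate}
\item A vector $v$ is in $V_{\nu,s}$ if, and only if, it is fixed by $G$ and
$\Pi_s(L_{ab})v=0$.
\item Let $f$ be equivariant and $s$ times differentiable at $x\in D_\nu$. Then
all frequencies of $\partial_\nu^sf(x)$ are congruent to $2s$ modulo $4$, and
$\partial_\nu^sf(x)\in V_{\nu,s}$ if, and only if, none exceeds $2s$.
\item No frequency of $\Diag^\sigma T$ exceeds $2s$ if, and only if, every
contraction of $T$ with $e^a-e^b$ in $s+1$ of its arguments vanishes.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The forms of degree $s$ in $(\cos2\theta,\sin2\theta)$ are exactly the
trigonometric polynomials with frequencies $2j$, where $j\le s$ and $j\equiv s$
modulo $2$. By (\ref{rot}), $\Pi_s(L_{ab})v=0$ therefore means that some
homogeneous $Q$ of degree $s$ satisfies
$Q(e^{\theta A_{ab}}\cdot\nu)=e^{\theta A_{ab}}\cdot v$ for all $\theta$. Since
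$G$ fixes $\nu$ and $G_\nu=\{e^{\theta A_{ab}}\}G$, this $Q$ commutes with
$G_\nu$ exactly when $G$ fixes $v$.

(ii) The vector $\partial^s_\nu f(x)$ is fixed by $G$. The rotation
$e^{\pi A_{ab}/2}$ fixes $x$ and reverses $\nu$, so it multiplies this vector by
$(-1)^s$. This gives the congruence, and the rest follows from (i).

(iii) Up to a reordering of indexes, which commutes with the action,
$\Diag^\sigma T$ is the image of $T$ under the inclusion
$D^{\otimes k}\subset E^{\otimes k}$. Use $D=D_\nu\oplus\R\nu$ to write
$T=\sum_{J\subset\N_k}T_J$, where $T_J$ has the factor $\nu$ in the positions in
$J$ and factors from $D_\nu$ elsewhere. The $T_J$ lie in mutually orthogonal
$G_\nu$-invariant subspaces of $E^{\otimes k}$. By (\ref{rot}), a nonzero $T_J$
has largest frequency $2|J|$. Both conditions thus say that $T_J=0$ whenever
$|J|>s$.
\end{proof}

\section{A lifting result for admissible polynomials}\label{lifting}

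In this section and in Section~\ref{sec-criterion}, the only properties of the
action of $K$ on $E$ that we use are those in Lemma~\ref{facts}. Part (i) of that
lemma gives
\begin{equation}\label{tangent}
A\cdot x=\langle x,\nu\rangle\,A\cdot\nu\qquad(A\in\fg_\nu,\ x\in D).
\end{equation}
Hence $(U,Y)\mapsto U\cdot Y$, from $K\times\Sigma_\mu$ to $E$, is an analytic
submersion at $(I,\mu)$. A local analytic right inverse of it yields the
following.

\begin{note}\label{slice}
An equivariant map defined near $\mu\in D$ is $C^\infty$, or analytic, near $\mu$
as soon as its restriction to $\Sigma_\mu$ is.
\end{note}

\begin{lemma}\label{glue}
\begin{enumerate}
\item If an equivariant map $f$ on an open subset of $D$ is continuous at $x$,
then so is its lift $F$.
\item Let $B$ be a small ball about $\mu$ and let $f:B\to V$ have values fixed by
$G$. Suppose that $f(U\cdot x)=U\cdot f(x)$ whenever $\nu\in\cR(\mu)$,
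$U\in G_\nu$ and $x,U\cdot x\in B$. Then $f$ is equivariant.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $X_m\to x$, write $X_m=U_m\cdot x_m$ with $x_m\in D$ and $x_m\to x$, by
Lemma~\ref{facts}(iii). Every limit point of $U_m$ fixes $x$, and hence $f(x)$.
So $F(X_m)=U_m\cdot f(x_m)\to f(x)$.

(ii) Let $x$ and $y=U\cdot x$ lie in $B$. Then $y=\gamma x$ for some
$\gamma\in\Gamma$ fixing $\mu$, and $\gamma$ is a product of reflections in walls
through $\mu$. The reflection in $D_\nu$ preserves $B$ and is induced by an
element of $G_\nu$ that reverses $\nu$. Thus $U=U_1U_2$, where
$f(y)=U_1\cdot f(x)$ and $U_2\in K_x$. Since $\cR(x)\subset\cR(\mu)$,
Lemma~\ref{facts}(iv) shows that $U_2$ fixes $f(x)$.
\end{proof}

\begin{lemma}\label{remove}
Let $F$ be continuous on an open ball of $E$ and $C^1$ near its regular points.
If $\|\nabla F\|\le c$ at the regular points, then $F$ is $c$-Lipschitz. If
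$\nabla F$ agrees there with a continuous map $\Phi$ on the ball, then $F$ is
$C^1$ and $\nabla F=\Phi$.
\end{lemma}

\begin{proof}
By Lemma~\ref{facts}(v), for a dense set of points $X$ every segment $[X,Y]$
contains only finitely many nonregular points. Integration along it gives
$\|F(Y)-F(X)\|\le c\|Y-X\|$ in the first case, and
$F(Y)-F(X)=\int_0^1\Phi(X+t(Y-X))[Y-X]\,dt$ in the second. Both relations extend
to all $X$ by continuity.
\end{proof}

\begin{lemma}\label{division}
Let $y\in D_\nu$, and let $u$ be $r\ge1$ times differentiable at $y$ and vanish
on $D_\nu$ near $y$. Put $v(x)=u(x)/\langle x,\nu\rangle$ off $D_\nu$ and
$v=\partial_\nu u$ on $D_\nu$. Then $v$ is $r-1$ times differentiable at $y$
(for $r=1$, defined at $y$). Its derivatives of order at most $r-1$ at $y$ are
determined by those of $u$ of order at most $r$.

If $\nabla^ru$ exists near $y$ and is continuous at $y$, or is $\alpha$-H\"older
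near $y$, then the same is true of $\nabla^{r-1}v$.
\end{lemma}

\begin{proof}
Let $J_tx=x-t\langle x,\nu\rangle\nu$ for $0\le t\le1$. These linear maps fix $y$
and have norm at most one. The first assertions are trivial for $r=1$. For
$r\ge2$, the derivatives of $u$ up to order $r-1$ are bounded on a ball about
$y$. On that ball
\begin{equation}\label{average}
\nabla^jv(x)=\int_0^1\nabla^j\partial_\nu u(J_tx)[J_t\,\cdot,\dots,J_t\,\cdot]\,dt
\end{equation}
for $j=0$, and by dominated convergence for $j\le r-2$. In the case $j=r-2$,
insert the first-order expansion of $\nabla^{r-2}\partial_\nu u$ at $y$. Its
error is $o(\|x-y\|)$ uniformly in $t$, so (\ref{average}) also holds for $j=r-1$
at $x=y$.

Under the additional hypotheses $\nabla^ru$ is bounded near $y$. Then
(\ref{average}) holds for $j=r-1$ at all nearby points, which gives the last
assertion.
\end{proof}

For each $\nu$ choose a linear map $Z\mapsto A_Z$ from $N_\nu$ to $\fg_\nu$ with
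$A_Z\cdot\nu=Z$. If $f$ is equivariant on an open subset of $D$ and
differentiable at $x$, define $\cD f(x)\in\mathrm{Hom}(E,V)$ by
$\cD f(x)[h]=\nabla f(x)[h]$ for $h\in D$ and, for $Z\in N_\nu$, by
$$
\cD f(x)[Z]=\left\{\begin{array}{ll}
A_Z\cdot f(x)/\langle x,\nu\rangle,&\mbox{if }x\notin D_\nu,\\
A_Z\cdot\partial_\nu f(x),&\mbox{if }x\in D_\nu.
\end{array}\right.
$$
The map $A_Z\cdot f$ vanishes on $D_\nu$. Therefore all the conclusions of
Lemma~\ref{division} hold with $f$ and $\cD f$ in place of $u$ and $v$, at any
point $y$.

\begin{lemma}\label{gradient}
If the lift $F$ is differentiable at $x\in D$, then $\nabla F(x)=\cD f(x)$.
\end{lemma}

\begin{proof}
The two agree on $D$. For $x\notin D_\nu$, differentiate
$F(e^{tA_Z}\cdot x)=e^{tA_Z}\cdot f(x)$ and use (\ref{tangent}). For
$x\in D_\nu$, the linear map $\nabla F(x)$ commutes with $G_\nu$, so
$\nabla F(x)[A_Z\cdot\nu]=A_Z\cdot\nabla F(x)[\nu]$.
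\end{proof}

We can now prove the key step. It shows that nothing needs to be checked where
several walls meet.

\begin{proposition}\label{polynomial}
Let $p$ be $\mu$-admissible and let $B$ be a small ball about $\mu$. Then $p$ is
equivariant on $B$, and its lift $\widehat p$ is $C^\infty$ on $K\cdot B$.
\end{proposition}

\begin{proof}
Let $\nu\in\cR(\mu)$. By admissibility, for $z\in D_\nu$ we can write
$$
p(z+t\nu)=\sum_{s,m}c_{s,m}(z)\,t^sQ_{s,m}(\nu),
$$
where the $c_{s,m}$ are scalar polynomials and each $Q_{s,m}$ is homogeneous of
degree $s$ and commutes with $G_\nu$. Then
$p_\nu(z+Z)=\sum c_{s,m}(z)Q_{s,m}(Z)$ is a polynomial extension of $p$ to
$D_\nu\oplus E_\nu$ that commutes with $G_\nu$. By Lemma~\ref{glue}(ii), $p$ is
equivariant on $B$. As $G_\nu$ is transitive on spheres, $\widehat p=p_\nu$ on
$D_\nu\oplus E_\nu$ near each point of $B\cap D_\nu$. By Note~\ref{slice},
$\widehat p$ is $C^\infty$ near every subregular point of $B$.

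Consider the class of equivariant maps $F$ on $K\cdot B$, with values in any $V$,
such that $f=F|_B$ is $C^\infty$ and $F$ is $C^\infty$ near every subregular
point of $B$. It contains $\widehat p$. It suffices to prove that every member
$F$ is $C^1$ and that $\nabla F$ is again a member.

The map $g=\cD f$ is $C^\infty$ on $B$ and equals $\nabla F$ at subregular
points. Hence
\begin{equation}\label{geq}
g(U\cdot x)=U\cdot g(x)
\end{equation}
whenever $x,U\cdot x\in B$ and $x$ is subregular. By density, all values of $g$
are fixed by $G$. Now let $\nu\in\cR(\mu)$, $U\in G_\nu$ and $x,U\cdot x\in B$.
If $x\in D_\nu$, we obtain (\ref{geq}) as a limit along subregular points of
$D_\nu$. If $x\notin D_\nu$, then $U\cdot\nu\in D\cap E_\nu=\R\nu$. So $U$
preserves $B$, and (\ref{geq}) is a limit along regular points.

By Lemma~\ref{glue}, $g$ is equivariant, and both $F$ and the lift $\Phi$ of $g$
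are continuous. At regular points $\Phi=\nabla F$. Lemma~\ref{remove} shows that
$F$ is $C^1$ with $\nabla F=\Phi$, and $\Phi$ belongs to the class.
\end{proof}

One more lemma is needed for the H\"older classes.

\begin{lemma}\label{holder}
If an equivariant map $f$ on an open subset of $D$ is $\alpha$-H\"older,
$0<\alpha\le1$, then so is its lift $F$.
\end{lemma}

\begin{proof}
Extend $f$ to the $\Gamma$-orbit of its domain and multiply by a smooth
$\Gamma$-invariant cutoff function. In this way we may assume that $f$ is defined
and globally H\"older on $D$. Choose linear coordinates $\xi_1,\dots,\xi_d$ in
which a closed chamber is $C=\{\xi_1,\dots,\xi_{d'}\ge0\}$. Take a smooth
$\psi\ge0$, supported in $(-1,1)$, with $\sum_{m\in\mathbb Z}\psi(t-m)=1$. On $C$
put
$$
f_\epsilon(\xi)=\sum_{m\in\mathbb Z^d}f(\epsilon m)
\prod_{i=1}^d\psi(\xi_i/\epsilon-m_i).
$$
Then $\|f_\epsilon-f\|\le c\epsilon^\alpha$ and
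$\|\nabla f_\epsilon\|\le c\epsilon^{\alpha-1}$, with $c$ independent of
$\epsilon$.

Every grid point contributing to $f_\epsilon(x)$ lies in the smallest face of $C$
containing $x$, and hence on every wall through $x$. By Lemma~\ref{facts}(iv),
$K_x$ fixes $f_\epsilon(x)$. So $f_\epsilon$ is equivariant on $C$ and has a lift
$F_\epsilon$ defined on $E$. This lift is $c\epsilon^{\alpha-1}$-Lipschitz on
each closed chamber, and hence on $D$. It is continuous by Lemma~\ref{glue}, and
smooth near regular points by Note~\ref{slice}. Since $A_Z\cdot F_\epsilon$
vanishes on $D_\nu$ for $Z\in N_\nu$, Lemma~\ref{gradient} gives
$\|\nabla F_\epsilon\|\le c'\epsilon^{\alpha-1}$ at regular points. By
Lemma~\ref{remove},
$$
\|F(X)-F(Y)\|\le2c\epsilon^\alpha+c'\epsilon^{\alpha-1}\|X-Y\|.
$$
Take $\epsilon=\|X-Y\|$.
\end{proof}

\section{Higher-order interactions between tensors and eigenvalues}\label{main}

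The first subsection decides when the derivatives exist, and the second computes
them.

\subsection{A criterion for smoothness: the wall conditions}\label{sec-criterion}

\begin{theorem}\label{criterion}
Let $\Omega\subset D$ be open, let $f:\Omega\to V$ be equivariant, and let $F$ be
its lift.
\begin{enumerate}
\item Let $r\ge1$ and $\mu\in\Omega$. Then $F$ is $r$ times differentiable at
$\mu$ if, and only if, $f$ is $r$ times differentiable at $\mu$, satisfies
$(W_s)$ near $\mu$ for all $s<r$, and satisfies $(W_r)$ at $\mu$. If this holds
at all points near $\mu$ and $\nabla^rf$ is continuous at $\mu$, then so is
$\nabla^rF$.
\item Consider one of the classes $C^r$, $C^{r,\alpha}$ (with $r\ge0$ and
$0<\alpha\le1$), $C^\infty$, or analytic, and put $r=\infty$ in the last two
cases. Then $F$ is in the class if, and only if, $f$ is in the class and
satisfies $(W_s)$ throughout $\Omega$ for all finite $s\le r$.
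\end{enumerate}
\end{theorem}

\begin{proof}
Necessity follows in both parts from Lemma~\ref{necessary}.

(i) Denote the stated conditions on $f$ by $\mathcal H_r(\mu)$. We first observe
that they make the Taylor polynomial $p$ of $f$ at $\mu$, of degree $r$,
$\mu$-admissible. Its values are fixed by $G$ because those of $f$ are. Let
$\nu\in\cR(\mu)$ and $s\le r$. The restriction of $\partial_\nu^sp$ to $D_\nu$ is
the Taylor polynomial of degree $r-s$ of the restriction of $\partial_\nu^sf$, so
it takes values in the subspace $V_{\nu,s}$. For $s>r$ it is zero.

By Proposition~\ref{polynomial}, $p$ has a smooth lift $\widehat p$ near $\mu$.
Writing $X=U\cdot x$ with $\|x-\mu\|\le\|X-\mu\|$, we get
\begin{equation}\label{peano}
\|F(X)-\widehat p(X)\|=\|f(x)-p(x)\|=o(\|X-\mu\|^r).
\end{equation}
For $r=1$ this proves that $F$ is differentiable at $\mu$.

We continue by induction on $r$, for all $V$ simultaneously. Let $r\ge2$. Then
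$\mathcal H_1(y)$ holds for all $y\in D$ near $\mu$, so $F$ is differentiable
near $\mu$. By Lemma~\ref{gradient}, $\nabla F$ is the lift of $g=\cD f$, and by
Lemma~\ref{division}, $g$ is $r-1$ times differentiable at $\mu$. It remains to
verify the wall conditions in $\mathcal H_{r-1}(\mu)$ for $g$.

Suppose that $y$ is near $\mu$ and $s\le r-2$, or that $y=\mu$ and $s=r-1$. In
both cases $f$ satisfies $\mathcal H_{s+1}(y)$. Its Taylor polynomial $q$ at $y$,
of degree $s+1$, is therefore $y$-admissible. Near $y$, the map $\cD q$ is the
restriction of the smooth equivariant map $\nabla\widehat q$, so it satisfies
$(W_s)$ by Lemma~\ref{necessary}. By Lemma~\ref{division}, $\cD q$ and $g$ have
the same derivatives of order $s$ at $y$. Hence $g$ satisfies $(W_s)$ at $y$. The
induction hypothesis shows that $\nabla F$ is $r-1$ times differentiable at
$\mu$.

If $F$ is $r$ times differentiable near $\mu$, then $\nabla^rF$ is the lift of
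$\cD^rf$. The assertion on continuity follows from Lemmas~\ref{division}
and~\ref{glue}(i).

(ii) The classes $C^r$ and $C^\infty$ are covered by (i) and
Lemma~\ref{glue}(i). If $f$ is $C^{r,\alpha}$, then $\cD^rf$ is $\alpha$-H\"older
by Lemma~\ref{division}, and so is its lift $\nabla^rF$ by Lemma~\ref{holder}.

Finally, let $f$ be analytic. We know that $F$ is $C^\infty$. Fix $\mu$ and put
$F_j(M)=\nabla^jF(\mu)[M,\dots,M]/j!$ for $M\in\Sigma_\mu$. These polynomials
commute with $K_\mu$. For some $c$ and all small $M\in D$ we have
$$
\|F_j(M)\|\le c^{j+1}\|M\|^j,\qquad F(\mu+M)=\sum_{j\ge0}F_j(M).
$$
Since $K_\mu\cdot D=\Sigma_\mu$, both relations hold for all small
$M\in\Sigma_\mu$. By polarization, the symmetric $j$-linear map associated with
$F_j$ has norm at most $e^jc^{j+1}$. Thus $F|_{\Sigma_\mu}$ is analytic near
$\mu$, and Note~\ref{slice} finishes the proof.
\end{proof}

\subsection{A family of linear maps: corrected divided differences}

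Fix $\mu\in\R^n$, and let $x^{ab}$ be the vector obtained from $x$ by replacing
both $x_a$ and $x_b$ with their mean. For a $T^{k,n}$-valued map $\cT$ defined
near $\mu$, we define $T^{k+1,n}$-valued maps $\Delta_1\cT,\dots,\Delta_{k+1}\cT$.
The last one is $\Delta_{k+1}\cT=\nabla\cT$. For $l\le k$, write $a=i_l$,
$b=i_{k+1}$ and $u(x)=(d_l\cT(x))^{i_1\dots i_{k+1}}$, and put
\begin{equation}\label{Delta}
(\Delta_l\cT(x))^{i_1\dots i_{k+1}}=\left\{\begin{array}{ll}
0,&\mbox{if }a=b,\\[1mm]
\dfrac{u(x)}{x_a-x_b},&\mbox{if }a\not\sim b,\\[3mm]
\dfrac{u(x)-u(x^{ab})}{x_a-x_b},&\mbox{if }a\sim b,\ a\ne b.
\end{array}\right.
\end{equation}
When $x_a=x_b$, the last quotient means $\frac12(\partial_a-\partial_b)u(x)$. The
second line is the operation $T\mapsto T^{(l)}_{\rm out}$ of \cite{Sb}. The third
line removes a pole, and the point of the next proof is that the removed poles
add up to zero.

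Given maps $\cT_\sigma$, $\sigma\in P^k$, define $\cT_\rho$ for
$\rho\in P^{k+1},P^{k+2},\dots$ recursively by
\begin{equation}\label{recursion}
\cT_{\sigma_{(l)}}=\Delta_l\cT_\sigma .
\end{equation}
Suppose that the initial maps are $r$ times differentiable at $\mu$. By
Lemma~\ref{division}, the tensors $\cT_\rho(\mu)$, $\rho\in P^{k+j}$, exist for
$j\le r$ and depend only on the Taylor polynomials of degree $r$ of the initial
maps.

\begin{proposition}\label{formula}
Let the maps $\cT_\sigma$, $\sigma\in P^k$, be polynomial, and suppose that
$p=\sum_\sigma\Diag^\sigma\cT_\sigma$ is $\mu$-admissible. Then for $x$ in a
small ball $B$ about $\mu$, every $j\ge0$, and symmetric $M_1,\dots,M_j$,
$$
\nabla^j\widehat p(x)[M_1,\dots,M_j]
=\sum_{\rho\in P^{k+j}}\big(\Diag^\rho\cT_\rho(x)\big)[M_1,\dots,M_j].
$$
\end{proposition}

\begin{proof}
The case $j=0$ is trivial. Assume the formula for $j$ and put $m=k+j$. Let $\pi$
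be the operation of restricting the last $j$ arguments of a $2m$-tensor to
symmetric matrices. It is linear and commutes with the action. The equivariant
map $g=\nabla^j\widehat p|_B$ equals
$\pi\sum_{\rho\in P^m}\Diag^\rho\cT_\rho$. By Lemma~\ref{gradient} we must show
that
$$
\cD g(x)[M]=\pi\sum_{\rho\in P^m}\sum_{l=1}^{m+1}
\big(\Diag^{\rho_{(l)}}\Delta_l\cT_\rho(x)\big)[M].
$$
Both sides are continuous in $x$, so we may take $x$ regular.

If $M$ is diagonal, the terms with $l\le m$ vanish by (\ref{entry1}) and the
first line of (\ref{Delta}). By (\ref{entry2}), the remaining terms give
$\nabla g(x)[M]$, as required.

If $M=Z_{ab}$, the left-hand side is $A_{ab}\cdot g(x)/(x_a-x_b)$, and the terms
with $l=m+1$ vanish. By Lemma~\ref{commutator}, the right-hand side is
$$
\frac{A_{ab}\cdot g(x)}{x_a-x_b}\ \mbox{ if }a\not\sim b,\qquad
\frac{A_{ab}\cdot\big(g(x)-g(x^{ab})\big)}{x_a-x_b}\ \mbox{ if }a\sim b.
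$$
In the second case $x^{ab}$ lies in $B$ and is fixed by the rotations
$e^{\theta A_{ab}}$. Hence $A_{ab}\cdot g(x^{ab})=0$, and the two sides agree.
\end{proof}

Here is the extension of (\ref{sendov}). No symmetry or block structure is
assumed.

\begin{theorem}\label{expansion}
Let $\mu\in\R^n_\downarrow$, $k\ge0$ and $r\ge1$. Let $\cT_\sigma$,
$\sigma\in P^k$, be any $T^{k,n}$-valued maps that are $r$ times differentiable
at $\mu$. Put $f=\sum_\sigma\Diag^\sigma\cT_\sigma$, and let $p$ be its Taylor
polynomial of degree $r$ at $\mu$. The following are equivalent.
\begin{enumerate}
\item There is a polynomial map $Q$ on $S^n$ such that
$$
Uf\big(\lambda(\Diag\,\mu+M)\big)U^T=Q(M)+o(\|M\|^r)\quad\mbox{as }M\to0,
$$
uniformly over all $U\in O^n$ with
$\Diag\,\mu+M=U\big(\Diag\,\lambda(\Diag\,\mu+M)\big)U^T$.
\item For all $a<b$ with $\mu_a=\mu_b$ and all $0\le s\le r$,
$$
\Pi_s(L_{ab})\,(\partial_a-\partial_b)^sp(x)=0\quad\mbox{whenever }x_a=x_b .
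$$
\end{enumerate}
When they hold, one can take
\begin{equation}\label{Q}
Q(M)=\sum_{j=0}^r\frac1{j!}\sum_{\rho\in P^{k+j}}
\big(\Diag^\rho\cT_\rho(\mu)\big)[\underbrace{M,\dots,M}_{j}],
\end{equation}
with $\cT_\rho$ given by (\ref{Delta}) and (\ref{recursion}).
\end{theorem}

\begin{proof}
The values of $p$ are fixed by $G$. So, by Lemma~\ref{explicit}(i), condition
(ii) says that $p$ is $\mu$-admissible.

Assume (ii) and put $x=\lambda(\mu+M)$. Then $\|x-\mu\|\le\|M\|$ by the
Hoffman--Wielandt inequality, and therefore
$$
U\cdot f(x)=U\cdot p(x)+o(\|M\|^r)=\widehat p(\mu+M)+o(\|M\|^r),
$$
uniformly in $U$. The map $\widehat p$ is smooth by
Proposition~\ref{polynomial}. Proposition~\ref{formula}, applied to the Taylor
polynomials of the $\cT_\sigma$, shows that its Taylor polynomial is (\ref{Q}).

Assume (i). We may take $\deg Q\le r$. If $U_0\in K_\mu$ and $U$ diagonalizes
$\mu+M$, then $U_0U$ diagonalizes $\mu+U_0\cdot M$. Hence
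$Q(U_0\cdot M)-U_0\cdot Q(M)=o(\|M\|^r)$, and so $Q$ commutes with $K_\mu$.
Taking $U=I$ gives $p(x)-Q(x-\mu)=o(\|x-\mu\|^r)$ for $x\in\R^n_\downarrow$. Near
$\mu$ this set is a cone with vertex $\mu$ and nonempty interior, so
$p(x)=Q(x-\mu)$ identically. For $\nu\in\cR(\mu)$ and $z\in D_\nu$, the
polynomial $Z\mapsto Q(z-\mu+Z)$ on $E_\nu$ commutes with $G_\nu$. Its
homogeneous part of degree $s$ takes the value $\partial^s_\nu p(z)/s!$ at $\nu$.
Thus $p$ is $\mu$-admissible.
\end{proof}

\begin{note}
Let $f=\Diag^\sigma T$ with $T$ constant. By Lemma~\ref{explicit}(iii) with
$s=0$, condition (ii) holds exactly when $T$ is $\mu$-block-constant. In that
case $\Delta_lT(\mu)=T^{(l)}_{\rm out}$ for $l\le k$, and $\Delta_{k+1}T=0$.
Taking $r=1$ we recover (\ref{sendov}), and we see that its hypothesis is also
necessary.
\end{note}

\begin{corollary}\label{derivative}
Let $\mu\in\R^n$ and let the $\cT_\sigma$ be $r$ times differentiable at $\mu$.
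Suppose that $f=\sum_\sigma\Diag^\sigma\cT_\sigma$ is equivariant near $\mu$ and
satisfies the conditions of Theorem~\ref{criterion}(i). Then
$$
\nabla^rF(\mu)[M_1,\dots,M_r]
=\sum_{\rho\in P^{k+r}}\big(\Diag^\rho\cT_\rho(\mu)\big)[M_1,\dots,M_r].
$$
\end{corollary}

\begin{proof}
Both $F$ and $\widehat p$ are $r$ times differentiable at $\mu$, so (\ref{peano})
gives $\nabla^rF(\mu)=\nabla^r\widehat p(\mu)$. Apply
Proposition~\ref{formula}.
\end{proof}

\section{Block-constant maps and spectral functions}\label{conseq}

For a single permutation, the wall conditions are higher-order forms of
block-constancy.

\begin{corollary}\label{block}
Let $\cT$ be a $T^{k,n}$-valued map on an open, permutation invariant set, with
$\cT(Px)=P\cT(x)P^T$ for all permutation matrices $P$. Then $f=\Diag^\sigma\cT$
is equivariant if, and only if, $\cT(x)$ is $x$-block-constant for every $x$.

In that case, at a point $x$ where $\cT$ is $s$ times differentiable, $(W_s)$
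says the following: whenever $a<b$ and $x_a=x_b$, every contraction of
$(\partial_a-\partial_b)^s\cT(x)$ with $e^a-e^b$ in $s+1$ arguments vanishes.
\end{corollary}

\begin{proof}
The map $f$ commutes with signed permutation matrices. It is therefore
equivariant exactly when $K_x$ fixes $f(x)$ for every $x$, that is, when
$L_{ab}f(x)=0$ whenever $x_a=x_b$. Both assertions now follow from
Lemma~\ref{explicit}(ii) and (iii).
\end{proof}

For a given order of the tensors, only finitely many conditions matter.

\begin{corollary}\label{low}
If $V=T^{2k,n}$, then all wall conditions other than $(W_1),\dots,(W_{k-2})$ are
automatic for equivariant maps. In particular, if the values are tensors of order
$0$, $2$ or $4$, then $F$ is as smooth as $f$ in every sense listed in
Theorem~\ref{criterion}.
\end{corollary}

\begin{proof}
The frequencies in $\R^n$ are at most $1$, so those in $T^{2k,n}$ are at most
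$2k$. By Lemma~\ref{explicit}(ii), a failure of $(W_s)$ requires a frequency of
at least $2s+4$.
\end{proof}

None of the remaining conditions can be omitted.

\begin{example}
Let $n\ge2$ and $1\le s\le k-2$. Put $e=(1,\dots,1)$, let $w_{ab}(x)$ be the
product of $(x_c-x_d)^{2k}$ over all pairs $c<d$ other than $(a,b)$, and define
$$
\cT(x)=\sum_{a<b}w_{ab}(x)\,(x_a-x_b)^s\,
(e^a-e^b)^{\otimes(s+2)}\otimes e^{\otimes(k-s-2)}.
$$
This polynomial map commutes with permutations and vanishes on the walls, so it
is block-constant. Along the wall $x_a=x_b$, the summands indexed by other pairs
vanish to order at least $2k$. The summand indexed by $(a,b)$ vanishes to order
$s$, and to exactly this order at subregular points. By Corollary~\ref{block},
$\Diag^\sigma\cT$ satisfies $(W_t)$ for $t<s$ and violates $(W_s)$. For
$s<t\le k-2$, the frequencies of its $t$-th normal derivative on the wall are at
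most $2s+4<2t+4$, so $(W_t)$ holds by Lemma~\ref{explicit}(ii).

Thus $(W_s)$ is the only condition that fails, and the lift is not $s$ times
differentiable. The case $k=3$, $s=1$ shows that Corollary~\ref{low} is sharp at
order six.
\end{example}

The case $k=0$ gives the conjectures from \cite{LS} and
\cite[Conjecture~3.1]{Sa}. Every $\rho\in P^r$ is uniquely a product of
transpositions $(l_1,1)(l_2,2)\cdots(l_r,r)$ with $l_j\le j$, where $(j,j)$ is
the identity. For a real function $f$ that is $r$ times differentiable at $\mu$,
put
$$
\mathcal A_\rho(\mu)=(\Delta_{l_r}\cdots\Delta_{l_1}f)(\mu)\in T^{r,n}.
$$

\begin{corollary}\label{conjecture}
Let $f$ be a symmetric real function on an open, permutation invariant set
containing $\mu=\lambda(X)$, let $X=U(\Diag\,\mu)U^T$, and let $r\ge1$. Then
$f\circ\lambda$ is $r$ times (continuously) differentiable at $X$ if, and only
if, $f$ is at $\mu$. In that case, for symmetric $H_1,\dots,H_r$ and
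$\tilde H_i=U^TH_iU$,
$$
\nabla^r(f\circ\lambda)(X)[H_1,\dots,H_r]=\sum_{\rho\in P^r}
\big\langle\mathcal A_\rho(\mu),
\tilde H_1\circ_\rho\cdots\circ_\rho\tilde H_r\big\rangle .
$$
\end{corollary}

\begin{proof}
The lift of $f$ is $f\circ\lambda$. Apply Corollaries~\ref{low}
and~\ref{derivative} at $\mu$, and conjugate by $U$.
\end{proof}

For $r=2$, the identity permutation contributes $\nabla^2f(\mu)$. The
transposition contributes the matrix with zero diagonal whose $(a,b)$ entry is
$(\partial_af-\partial_bf)(\mu)/(\mu_a-\mu_b)$ if $a\not\sim b$, and
$(\partial_a^2f-\partial_a\partial_bf)(\mu)$ if $a\sim b$. This is the Hessian
formula of \cite{LS}.

\section{An extension to polar representations}\label{polar}

Now let $K$ be any compact connected Lie group acting orthogonally on a Euclidean
space $E$. Suppose that the action is {\it polar}: some subspace $D$ meets every
orbit, and always orthogonally. Examples are Hermitian matrices under unitary
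similarity, complex rectangular matrices under unitary equivalence, and all
adjoint representations.

By Dadok's theorem \cite{D85}, the orbits of $K$ are, up to an isometry, those of
the isotropy representation of a Riemannian symmetric space, with a trivial
summand allowed. The restricted root decomposition
\cite[Chapters~V and~VII]{He} provides a finite set $\cR$ of pairwise
nonproportional unit vectors in $D$ and nonzero subspaces $N_\nu$, $\nu\in\cR$,
such that Lemma~\ref{facts}(ii) holds and
\begin{equation}\label{roots}
E=D\oplus\bigoplus_{\nu\in\cR}N_\nu,\qquad
\fk\cdot x=\bigoplus_{\langle x,\nu\rangle\ne0}N_\nu\quad(x\in D),
\end{equation}
with orthogonal sums. Here $N_\nu$ is the sum of the root spaces of the roots
proportional to $\nu$. These statements depend only on the orbits, so they apply
to $K$. Define $D_\nu$, $E_\nu$, $G$, $G_\nu$, $\Sigma_\mu$ and the wall
conditions from these data as in Section~\ref{notation}.

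\begin{theorem}
Theorem~\ref{criterion} holds for every polar representation of a compact
connected Lie group and every $V$.
\end{theorem}

\begin{proof}
It is enough to verify the remaining parts of Lemma~\ref{facts}. By
(\ref{roots}), $\Sigma_\mu=(\fk\cdot\mu)^\perp$, so $K_\mu$ preserves
$\Sigma_\mu$.

(v) The regular points are those at which $A\mapsto A\cdot X$ has rank
$\dim D^\perp$. Take the sum of the squares of the minors of that size.

(iii) Let $\mu$ be regular and let $x$ be a point of $K\cdot X$ nearest to $\mu$.
Then $\langle A\cdot x,\mu\rangle=0$ for all $A\in\fk$, so
$x\in(\fk\cdot\mu)^\perp=D$. For general $\mu$, pass to the limit.

(i) Let $z$ lie on $D_\nu$ and on no other wall, and let $\fk_z$ be the Lie
algebra of $K_z$. For $y\in\Sigma_z$, consider the linear map sending $A\in\fk$
to the projection of $A\cdot y$ onto $\fk\cdot z$. Its kernel contains $\fk_z$
and equals $\fk_z$ when $y=z$. By semicontinuity of rank, the kernel equals
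$\fk_z$ for all $y$ near $z$. For such $y$,
$$
\fk_z\cdot y=(\fk\cdot y)\cap\Sigma_z .
$$
When $y\in D_\nu$ the right-hand side is zero, so $\fk_z=\fg_\nu$. Taking
$y=z+t\nu$ then gives $\fg_\nu\cdot\nu=N_\nu$. The group $G_\nu$ preserves
$\Sigma_z$ and $D_\nu$, and hence $E_\nu$. The orbit $G_\nu\cdot\nu$ is open and
closed in the unit sphere of $E_\nu$, which is connected.

(iv) Let $K'\subset K_\mu$ be the closed subgroup generated by $G$ and the
$G_\nu$, $\nu\in\cR(\mu)$. Fix a regular point $y$ in a small ball $B$ about
$\mu$. For $X\in\Sigma_\mu$, a point of $K'\cdot X$ nearest to $y$ lies in
$\Sigma_\mu$ and is orthogonal to $\fg_\nu\cdot y=N_\nu$ for all
$\nu\in\cR(\mu)$. So it lies in $D$, and $K'\cdot D=\Sigma_\mu$.

Now let $U\in K_\mu$, and choose $U'\in K'$ with $U'U\cdot y\in D$. This point
lies in $B$, so it equals $\gamma y$ for some $\gamma\in\Gamma$ fixing $\mu$. By
(i), the reflections in the walls through $\mu$ are induced by elements of $K'$.
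We may therefore arrange that $U'U\cdot y=y$. Then $U'U$ preserves $\Sigma_y=D$.
It sends each $y'\in D$ near $y$ to a point of $\Gamma y'$ near $y$, and that
point must be $y'$. Hence $U'U\in G$ and $U\in K'$.
\end{proof}

\end{document}
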